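# Global finite-time MPC of linear plants with symmetric input bounds: the worst-case asymptotic ratio of settling time to minimum time is $2^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time model predictive control (MPC) with an infinite-horizon quadratic cost reaches the origin exactly, but its convergence proof does not say how soon. This paper compares its settling time $T$ with the minimum time $T^*$. The plant is linear and controllable, of dimension $n$, with all eigenvalues in the closed unit disc. The input set is a symmetric convex body, and the state is unconstrained. For all positive definite weights and all initial states, we prove $T\le\gamma^nT^*+c$, where $\gamma$ is an absolute constant and only $c$ depends on the plant and the design. The same bound holds for the horizon at which a finite-horizon implementation becomes exact, both for this MPC and for the constrained linear quadratic regulator. A factor exponential in $n$ is necessary, even with a single input.

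## I. Introduction

A finite-time controller is judged first by its settling time. Under input constraints the benchmark is the minimum time $T^*(x)$, which can be attained by computing a growing family of controllable sets [2]. MPC avoids this computation. It can obtain finite-time convergence from terminal conditions [3] or from a penalty on the distance to a target set [4].

Zhu, Yuan, Zheng and Zuo [1], building on [5], showed that a quadratic cost suffices for single-input plants if the stage costs are summed from step $n$ to infinity. Their theorem gives the existence of a settling time. A remark there suggests an estimate in terms of the horizon, which gives no information when the horizon is infinite. Two questions remain: how much time does the quadratic cost lose, and how long must the horizon be?

The second question is classical for the constrained linear quadratic regulator (LQR). A finite horizon is known to reproduce the infinite-horizon solution [6], [7], and it can be found numerically [8], [9]. The standard a priori bound is proportional to the optimal cost [6]. For a chain of $n$ integrators this cost grows like $(T^*)^{2n+1}$.

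In continuous time, finite arrival under a quadratic state cost and a bounded input is familiar from Fuller's problem [10], [11]. Weng, Chitour and Mason [12] recently treated homogeneous costs for a single integrator chain. For oscillators with a common input, Fedorov and Ovseevich [13] designed a special feedback whose ratio to the minimum time is bounded, and tends to one for large states in the nonresonant case. We know of no such comparison for quadratic-cost control that is uniform over plants and weights.

This paper treats controllable linear plants with spectrum in the closed unit disc, symmetric compact convex input constraints, and no state constraints. Its main *contributions* are as follows.

- The settling time is at most $\gamma^nT^*(x)+c$ on the whole state space. The factor $\gamma^n$ does not depend on the plant, the input set or the weights (Theorem 1).
- The same expression bounds the horizon needed for an exact implementation. In particular, the constrained LQR reaches its terminal set in a time of order $T^*(x)$ (Theorem 1).
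- The exponential order is sharp. The ratio $T/T^*$ can be exponential in $n$ for the single-input scheme of [1], and can approach $2^n-1$ with $n$ inputs (Theorems 2 and 3).

## II. Problem Formulation

### A. Notation

The Euclidean norm is $|\cdot|$, and $\|x\|_Q^2=x^TQx$, $a_+=\max(a,0)$. The $i$-step predictions at time $k$ are $x(i|k)$ and $u(i|k)$. For a function with bounded $j$th derivative, its *jet* is the list of its derivatives of orders $0,\dots,j-1$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the plant, the constraint and the design parameters, but never on the initial state.

### B. Existing result on finite-time MPC

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m. \tag{1}$$

**Assumption 1.** $(A,B)$ is controllable, and all eigenvalues of $A$ have modulus at most one.

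**Assumption 2.** $\mathcal U=-\mathcal U$ is compact and convex, with nonempty interior.

Let $T^*(x)$ be the least number of steps in which $x$ can be steered to zero. For a controllable plant, the spectral condition is necessary and sufficient for $T^*$ to be finite everywhere [14]. The sublevel sets of $T^*$ are convex, so $T^*$ is then bounded on bounded sets.

Let $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R>0$, and choose $K$ with $A-BK$ nilpotent. At time $k$, the finite-time MPC minimizes
$$J(k)=\sum_{i=n}^\infty\ell(x(i|k),u(i|k))+\delta\sum_{i=0}^\infty|u(i|k)+Kx(i|k)|^2 \tag{2}$$
subject to (1), and applies the first input. For $m=1$ and $\delta=0$, this is the scheme of [1, Theorem 1]. For $m>1$ we require $\delta>0$. This term is in the spirit of controller matching [15], and replaces the decomposition into subsystems used in [1]. In both cases the minimizer exists by compactness and is unique by strict convexity.

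For any $m$ and any $\delta\ge0$, put
$$\ell_\delta=\ell+\delta|u+Kx|^2,\qquad W=Q+\delta K^TK.$$
The constrained LQR minimizes $\sum_{k\ge0}\ell_\delta(x(k),u(k))$. Its value function $V$ is finite and convex, hence bounded on bounded sets.

Let $\|x\|_P^2$ be the unconstrained value function. Let $\mathcal X_f$ be a positive sublevel set of it on which the unconstrained LQR input is admissible. The *finite-horizon implementation* with horizon $N>n$ replaces the terms $i\ge N$ of (2) by $\|x(N|k)\|_P^2$ and imposes $x(N|k)\in\mathcal X_f$.

### C. Problem statement

Let $T(x)$ be the first time from which the MPC closed loop started at $x$ stays at zero. Let $N_\infty(x)$ be the first time at which the constrained LQR trajectory lies in $\mathcal X_f$. The *objective* is to bound both in terms of $T^*(x)$, and to find the order of the best factor that works for all plants of dimension $n$.

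## III. Main results

The closed loop is first shown to be nearly optimal. Far from the origin, it then behaves like the solutions of a succession of Fuller problems. The central step is a bound on their arrival times that holds for every symmetric control set.

### A. Regulated trajectories

Given $c_0$, call a trajectory of (1) *regulated* if
$$E(s+n)\le V(x(s))\ \text{ for all }s\ge0,\qquad E(s):=\sum_{k\ge s}\big(\|x(k)\|_W-c_0\big)_+^2. \tag{3}$$

**Lemma 1.** There is $c_0$ for which the following trajectories are regulated:

1. every constrained LQR trajectory;
2. every MPC closed-loop trajectory;
3. every closed-loop trajectory up to a time $k_0$, continued by the optimal plan of time $k_0$.

Moreover, $T$ and $N_\infty$ are bounded on bounded sets.

***Proof:*** Case 1 follows from $\sqrt{\ell_\delta(x,u)}\ge\|x\|_W-c$ for $u\in\mathcal U$.

In cases 2 and 3, let $J(k)$ be the cost of the plan in use at time $k$. In case 3, for $k>k_0$, this is the shifted plan of time $k_0$. Shifting gives
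$$J(k+1)\le J(k)-a(k)-b(k), \tag{4}$$
where $a(k)=\ell(x(n|k),u(n|k))$ and $b(k)=\delta|u(k)+Kx(k)|^2$.

Also $J(s)\le V(x(s))$. This is clear for an optimal plan. For $s>k_0$, the remaining plan minimizes the sum of those terms of $J(k_0)$ that belong to times $\ge s$. That sum lies between the cost (2) at time $s$ and the LQR cost.

Both $x(n|k)$ and $x(k+n)$ are reached from $x(k)$ in $n$ steps, so they differ by at most $c$. Therefore
$$\sqrt{a(k)+b(k+n)}\ge\|x(k+n)\|_W-c.$$
Summing (4) gives (3).

Next, $|u(k)+Kx(k)|^2\le c(a(k)+b(k))$. This is immediate if $\delta>0$. If $m=1$, it follows from Ackermann's formula, which gives, as in [1],
$$u(k)+Kx(k)=[1,0,\dots,0]\,[A^{n-1}B,\dots,B]^{-1}x(n|k).$$
Since $A-BK$ is nilpotent, $\sum_k|x(k)|^2\le c(|x(0)|^2+V(x(0)))$. From a bounded set, the closed loop thus enters in bounded time the invariant neighborhood of zero on which $u=-Kx$ is admissible forever. There the optimal cost is zero, so $u=-Kx$, and $n$ more steps suffice.

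The claim for $N_\infty$ holds because $\ell_\delta\ge1/c$ outside $\mathcal X_f$. $\square$

This $c_0$ is fixed from now on.

### B. Reduction to integrator chains

Write $x=x_c+x_s$, where $x_c$ lies in the spectral subspace $H$ of the unimodular eigenvalues and $x_s$ lies in the stable subspace. Let $B_c$ be the $H$-component of $B$.

All trajectories from the origin satisfy $|x_s|\le c_s$ for some $c_s$. Call a time $s$ *late* if every admissible continuation from $x(s)$ satisfies $|x_s|\le2c_s$. Comparison with a time-optimal trajectory shows that every $s\ge T^*(x(0))$ is late. If $x_s(0)=0$, every time is late.

On $H$, write $A=Se^Z$, where $S$ is semisimple, $Z$ is nilpotent and $SZ=ZS$. Then $w(k)=S^{-k}x_c(k)$ satisfies
$$w(k+1)=e^Zw(k)+S^{-k-1}B_cu(k). \tag{5}$$
Put $h_k(p)=\max_{u\in\mathcal U}p^TS^{-k-1}B_cu$. Since $S^k$ is almost periodic, the means
$$h(p)=\lim_{L\to\infty}\frac1L\sum_{k=s}^{s+L-1}h_k(p),\qquad \|w\|_{\rm av}^2=\lim_{L\to\infty}\frac1L\sum_{k=s}^{s+L-1}\|S^kw\|_W^2 \tag{6}$$
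exist, uniformly in $s$ and on bounded sets.

Choose a basis of $\ker Z$ that is orthonormal for $\|\cdot\|_{\rm av}$ and adapted to the subspaces $\ker Z\cap\operatorname{im}Z^{l-1}$. Extend it to Jordan chains. Let $d_l$ be the number of chains of length $l$, so that $\sum_lld_l\le n$. These chains form *group* $l$. Its coordinates are $w_{l,i}\in\mathbb R^{d_l}$, $0\le i<l$, with
$$(Zw)_{l,i}=w_{l,i+1},\qquad (Zw)_{l,l-1}=0.$$
Put $y_l=w_{l,0}$ and $y=(y_l)_l$. Let $G$ place $v=(v_l)_l$ in the coordinates $w_{l,l-1}$, so that $\operatorname{im}G=\ker Z^T$.

The seminorm $h$ is a norm on $\ker Z^T$. Indeed, a nonnegative almost periodic sequence with mean zero vanishes. Hence $h(p)=0$ and $Z^Tp=0$ give $p^TA^kB_c=p^TS^kB_c=0$ for all $k$, and so $p=0$.

Let $\Omega$ be the symmetric convex body with support function $q\mapsto h(Gq)$. The *model* is
$$\dot w=Zw+Gv,\qquad\text{that is,}\qquad y_l^{(l)}=v_l. \tag{7}$$
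The first part of the next lemma is a discrete-time form of Ovseevich's asymptotics of reachable sets [16].

**Lemma 2.** For each $\varepsilon\in(0,1/2)$ there are an integer $L$ and a constant $c_\varepsilon$ such that the following hold for all $s$.

1. A plant trajectory on $[s,s+L]$ has the same end values of $w$ as some model trajectory with inputs in $(1+\varepsilon)\Omega$. A model trajectory with inputs in $(1-\varepsilon)\Omega$ can be matched by the plant in the same sense.
2. If $s$ is late, each such pair satisfies
$$E(s)-E(s+L)\ge(1-\varepsilon)\int_s^{s+L}|y|^2-c_\varepsilon,\qquad \sum_{k=s}^{s+L-1}\ell_\delta\le(1+\varepsilon)\int_s^{s+L}|y|^2+c_\varepsilon,$$
where $E(s)-E(s+L)$ denotes the corresponding finite sum in (3).

***Proof:*** Let $f$ be a vector polynomial of degree less than $n$ on an interval of length $L$, with $\Delta=\max|f|$. Equivalence of norms gives
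$$|f'|\le c\Delta/L,\qquad\int|f|\ge L\Delta/c,\qquad\int|f|^2\ge L\Delta^2/c. \tag{8}$$
In particular, $f$ varies by $o(\Delta)$ on blocks of length about $\sqrt L$, and (6) can be applied on each block.

1) Put $f(t)=e^{tZ^T}p$. For the plant, and for the model with inputs in $\Omega$, the convex sets of possible increments $w(s+L)-e^{LZ}w(s)$ have support functions
$$\sum_{i<L}h_{s+i}(f(L-1-i))\qquad\text{and}\qquad\int_0^Lh(GG^Tf(t))\,dt.$$
We have $|f-GG^Tf|=|Z^Tf|=|f'|$. By (6) and (8), the two functions differ by $o(L)\Delta$, and the second is at least $L\Delta/c$ for large $L$. Their ratio therefore tends to one, uniformly in $s$ and $p\neq0$.

2) Both trajectories stay within a constant, depending on $L$, of the free motion $f(t)=e^{(t-s)Z}w(s)$. The inputs and the stable part are bounded. Let $y_f$ be the $y$-part of $f$. The other coordinates of $f$ have norm $|Zf|=|f'|$. So (6) and (8) give
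$$\sum_{k=s}^{s+L-1}\|S^kf(k)\|_W^2=(1+o(1))\int_s^{s+L}|y_f|^2.$$
Fix a large $L$, and absorb the bounded errors by Young's inequality. $\square$

Define the *size* of group $l$ by $r_l=\max_{i<l}|w_{l,i}|^{1/(l-i)}$. The model has the following steering property.

**(S)** For any $\eta>0$, group $l$ can be steered from size $r$ to zero with $|v_l|\le\eta$, in time at most $c_\eta r$, and with $\int|y_l|^2\le c_\eta r^{2l+1}$.

To see this, multiply the Taylor polynomial of the initial jet by a smooth cutoff at a time scale $\Theta\ge r$. The $l$th derivative of the product is at most $cr/\Theta$.

Along a regulated trajectory, at late times $s$, we have
$$r_l(s+t)\le c(1+r_l(s)+t), \tag{9}$$
$$E(s)\le V(x(s))+c(1+|x(s)|^2)\le c\Big(1+\max_lr_l(s)^{2l+1}\Big), \tag{10}$$
$$E(s)-E(s+\lceil2r_l(s)\rceil)\ge r_l(s)^{2l+1}/c\qquad\text{if }r_l(s)\ge c_*, \tag{11}$$
for a suitable $c_*\ge1$. Here (9) follows from (5), and (10) from (3), (S) and Lemma 2.

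For (11), consider model trajectories with inputs in $2\Omega$ and initial size $r_l=1$. By compactness, $\int_0^1|y_l|^2$ has a positive lower bound on them. Rescale time by $r_l(s)$, and apply Lemma 2 with $\varepsilon=1/4$.

**Lemma 3.** For a regulated trajectory, a late time $s_0$ and $0\le j\le n$, there is $s'\ge s_0$ with
$$s'-s_0\le c\Big(1+\max_{l>j}r_l(s_0)\Big),\qquad E(s')\le c\Big(1+\max_{l\le j}r_l(s')^{2l+1}\Big).$$
Empty maxima are zero.

***Proof:*** Start at $s=s_0$, and choose $l$ maximizing $r_l(s)^{2l+1}$. If $l\le j$ or $r_l(s)<c_*$, stop. Then (10) gives the second inequality. Otherwise advance by $\lceil2r_l(s)\rceil$, call this a step of type $l$, and repeat.

By (10) and (11), a step of type $l$ has length comparable to $E(s)^{1/(2l+1)}$, and it multiplies $E$ by at most $1-1/c$. Hence the total length of the steps of one type is at most $c$ times the length of the first of them. By (9), that first length is at most $c(1+r_l(s_0)+t)$, where $t$ is the time already spent on other types. Induction over the at most $n$ types, in order of first appearance, bounds the total time. $\square$

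For $\tau>0$, let $w^\tau(t)$ have coordinates $\tau^{i-l}w_{l,i}(\lceil\tau t\rceil)$. This scaling preserves the model and its input set.

Consider a sequence of plant trajectories, with integers $\tau\to\infty$, such that $w^\tau(t_0)$ is bounded. By Lemma 2 and the Arzelà–Ascoli theorem, a subsequence of $w^\tau$ converges locally uniformly on $[t_0,\infty)$ to a model trajectory $\bar w$. Its inputs lie in $(1+\varepsilon)\Omega$ for every $\varepsilon$, and hence in $\Omega$.

Define the symmetric convex body
$$\Omega_j=\{v_j:\ v\in\Omega,\ v_l=0\text{ for all }l>j\}\subset\mathbb R^{d_j}.$$

**Lemma 4.** Suppose that these trajectories are regulated, that $\lceil\tau t_0\rceil$ is late, and that the groups $l>j$ of $\bar w(t_0)$ vanish, where $j\ge1$. Then these groups vanish on $[t_0,\infty)$. Moreover, $\bar y_j$ has bounded support and $\bar y_j^{(j)}\in\Omega_j$, and it minimizes $\int_{t_0}^\infty|z|^2$ among all $z$ with these two properties and the same jet at $t_0$.

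***Proof:*** By (9), all sizes are $O(\tau)$ at times $\lceil\tau t_0\rceil+O(\tau)$. Lemma 3 with $j=0$ shows that $\bar w$ has bounded support. Lemma 3 with the given $j$ yields $s'=\tau t_0+o(\tau)$ with $E(s')=O(\tau^{2j+1})$.

From $s'$, keep advancing by $\lceil2r_l\rceil$ while some $l>j$ has $r_l^{2l+1}>\tau^{2j+1}/\log\tau$. By (11), there are $O(\log\tau)$ such steps, each of length $O(\tau^{(2j+1)/(2j+3)})$. We arrive at $s_1=\tau t_0+o(\tau)$ with
$$r_l(s_1)^{2l+1}=o(\tau^{2j+1})\quad(l>j). \tag{12}$$

Lemma 2, applied on bounded intervals of rescaled time, gives
$$\int_{t_0}^\infty|\bar y_l|^2\le\liminf\tau^{-2l-1}E(s_1)\quad\text{for every }l.$$
Thus $\bar y_l=0$ for $l>j$, and $\bar y_j^{(j)}\in\Omega_j$. By (12), $|x(s_1)|^2=o(\tau^{2j+1})$. So (10) gives
$$\int_{t_0}^\infty|\bar y_j|^2\le\liminf\tau^{-2j-1}V(x(s_1)). \tag{13}$$

Let $z$ be a competitor. Taking a convex combination with a function from (S), which changes the cost arbitrarily little, we may assume that $z^{(j)}\in(1-2\varepsilon)\Omega_j$ for all small $\varepsilon$. Lift $z^{(j)}$ to a measurable $v\in(1-2\varepsilon)\Omega$ of bounded support, with $v_l=0$ for $l>j$.

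Apply $v(t_0+(t-s_1)/\tau)$ to the model from $w(s_1)$. Add inputs from (S), lying jointly in $\varepsilon\Omega$, to cancel three remainders:

- the groups $l>j$, starting at $s_1$;
- the difference between group $j$ of $w(s_1)$ and the scaled jet of $z$, which has size $o(\tau)$;
- the groups $l<j$, which have size $O(\tau)$, once $v$ has ended.

By (12), the model reaches zero in time $O(\tau)$, with $\int|y|^2=\tau^{2j+1}(\int|z|^2+o(1))$. By Lemma 2 the plant can follow it, and ends in a fixed bounded set. Hence
$$\limsup\tau^{-2j-1}V(x(s_1))\le(1+\varepsilon)\int_{t_0}^\infty|z|^2.$$
Together with (13), this proves optimality. $\square$

### C. Arrival time of the Fuller problem in an arbitrary norm

The next proof uses a local energy argument, as in free boundary problems [17]. It is combined with a successive-maxima construction familiar from the theory of widths [18].

**Lemma 5.** Let $\|\cdot\|$ be any norm on $\mathbb R^d$. Let $y:[0,\infty)\to\mathbb R^d$ minimize $\int|y|^2$ among the functions of bounded support with $\|y^{(j)}\|\le1$ and a given initial jet. Then $y$ is also a minimizer without the support restriction. If $\theta_0>0$ and $\|y^{(i)}(0)\|\le\theta_0^{j-i}$ for all $i<j$, then
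$$y(t)=0\quad\text{whenever}\quad\theta_0+t\ge2^{50jd+1}\theta_0.$$

***Proof:*** *1) An energy identity.* Let $y$ vanish after time $t_e$, and put
$$\psi(t)=\int_t^\infty\frac{(r-t)^{j-1}}{(j-1)!}\,y(r)\,dr.$$
If $\zeta$ has zero jet at $t$, Fubini's theorem gives $\int_t^\infty\langle y,\zeta\rangle=\int_t^\infty\langle\psi,\zeta^{(j)}\rangle$.

Take a measurable $v$ with $\|v\|\le1$. Let $\zeta$ have zero initial jet and $\zeta^{(j)}=v-y^{(j)}$ on $[0,t_e]$. Extend it with bounded support and bounded $j$th derivative. Then $y+\varepsilon\zeta$ is admissible for small $\varepsilon>0$, so $\int\langle\psi,v-y^{(j)}\rangle\ge0$. Hence $\langle\psi,y^{(j)}\rangle=-\|\psi\|_*$ almost everywhere, where $\|\cdot\|_*$ is the dual norm.

It follows that every $z$ with the same jet as $y$ at $t$, admissible or not, satisfies
$$F(t):=\int_t^\infty\big(|y|^2+\|\psi\|_*\big)=\int_t^\infty\big(\langle y,z\rangle-\langle\psi,z^{(j)}\rangle\big). \tag{14}$$
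For admissible $z$ this gives $\int|y|^2\le\int\langle y,z\rangle$, which proves the first claim.

*2) Comparison of the two norms.* Put $Y_0=\mathbb R^d$. For $k=1,\dots,d$, let $a_k$ maximize $|a|$ over $a\in Y_{k-1}$ with $\|a\|\le1$. Put
$$\sigma_k=|a_k|,\qquad Y_k=Y_{k-1}\cap a_k^\perp,\qquad\lambda_k^2=\sum_{l\le k}\sigma_l^{-2},$$
with $\lambda_0=0$ and $\sigma_{d+1}=0$. Then $|a|\le\sigma_{k+1}\|a\|$ on $Y_k$.

The $a_l$ are orthogonal. By the Cauchy–Schwarz inequality, the orthogonal projection of any $b$ onto $Y_k^\perp$ has $\|\cdot\|$-norm at most $\lambda_k|b|$. Taking for $b''$ a $\|\cdot\|$-nearest point of $Y_k$ to $b$, we obtain
$$b=b'+b'',\qquad\|b'\|\le\lambda_k|b|,\qquad b''\in Y_k,\qquad\|b''\|\le2\|b\|. \tag{15}$$

*3) A decay inequality.* Put $M=2^{10j}$. Suppose that $0\le k\le d$, $\theta\ge\theta_0+t$, $0<\rho\le\theta$, and
$$\lambda_k^2F(t)\le(\rho/M)^{2j+1}. \tag{16}$$
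We claim that, with $\Theta=M\theta/2$,
$$F(t)\le\tfrac M2\big(F(t)-F(t+\rho)\big)+\sigma_{k+1}^2\Theta^{2j+1}. \tag{17}$$

Taylor's formula gives $\|y^{(i)}(t)\|\le\theta^{j-i}$. Translate $t$ to zero. Let $p(t)=\sum_{i<j}b_it^i/i!$ be the $L^2[0,\rho]$ projection of $y$ onto the polynomials of degree less than $j$.

Every scalar linear functional of $y-p$ is orthogonal to these polynomials, so it has at least $j$ zeros in $[0,\rho]$. Rolle's theorem and the interpolation remainder formula give
$$\|(y-p)^{(j-i)}\|\le\rho^i/i!\quad\text{on }[0,\rho],\qquad0\le i\le j.$$
In particular, $\|b_i\|\le2\theta^{j-i}$.

The Legendre expansion gives $|p|\le j\sqrt{F(0)/\rho}$ on $[0,\rho]$. By Markov's inequality, (16) and $M\ge2j^3$,
$$\lambda_k|b_i|\le\lambda_k(2j^2/\rho)^i\,j\sqrt{F(0)/\rho}\le\rho^{j-i}/j!.$$

Split each $b_i$ by (15), and write $p=p_1+p_2$ accordingly. Then $p_2$ takes values in $Y_k$, and
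$$\|(y-p_2)^{(j-i)}\|\le4\rho^i/i!\quad\text{on }[0,\rho],\qquad 0\le i\le j,$$
$$\|p_2^{(j-i)}\|\le4\sum_{l<i}\frac{\theta^{i-l}\Theta^l}{l!}\le\frac{8\theta\,\Theta^{i-1}}{(i-1)!}\quad\text{on }[0,\Theta],\qquad1\le i\le j.$$
The last inequality uses $\Theta\ge2j\theta$. In particular, $|p_2|\le\sigma_{k+1}\Theta^j$ on $[0,\Theta]$.

Let $\chi(t)$ be the probability that the mean of $j$ independent uniform variables on $[0,1]$ exceeds $t$. It has jet $(1,0,\dots,0)$ at zero and vanishes on $[1,\infty)$. Differentiating one convolution factor at a time shows $|\chi^{(i)}|\le(2j)^i$ for $i\le j$. Use in (14) the function
$$z(t)=\chi(t/\rho)\,(y-p_2)(t)+\chi(t/\Theta)\,p_2(t).$$

Apply Leibniz's rule, with $\binom ji\le2^j$ and $2e^2<15$. The $j$th derivative of the first term has norm at most $4\cdot15^j$, and vanishes after $\rho$. That of the second has norm at most $16j\,15^j\theta/\Theta\le1/2$. Also
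$$\langle y,z\rangle\le\mathbf 1_{[0,\rho]}|y|^2+\tfrac12|y|^2+\tfrac12\mathbf 1_{[0,\Theta]}|p_2|^2.$$
Therefore
$$F(0)\le4\cdot15^j\big(F(0)-F(\rho)\big)+\tfrac12F(0)+\tfrac12\sigma_{k+1}^2\Theta^{2j+1},$$
which proves (17).

*4) Induction over the subspaces.* Put $\theta_k=M^{5k}\theta_0$ and $t_k=\theta_k-\theta_0$. We show that
$$\lambda_k^2F(t_k)\le(\theta_k/M^3)^{2j+1},\qquad0\le k\le d. \tag{18}$$
This is trivial for $k=0$. Assume it for $k$, and put $\theta=2\theta_k$ and $\eta=\sigma_{k+1}^2(M\theta_k)^{2j+1}$.

Starting at $t_k$, take consecutive intervals of lengths
$$\rho_i=M^{-2}\theta_k(1-1/M)^{i/(2j+1)},\qquad i\ge0.$$
Their total length is at most $(2j+1)\theta_k/M\le\theta_k$. Condition (16) holds for the first interval. If it holds for an interval at whose start $F>2\eta$, then (17) shows that $F$ is multiplied by at most $1-1/M$ across it. So (16) holds for the next interval. Consequently
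$$F(t_k+\theta_k)\le2\eta.$$

For $k<d$, since $\lambda_{k+1}^2=\lambda_k^2+\sigma_{k+1}^{-2}$,
$$\lambda_{k+1}^2F(t_{k+1})\le(\theta_k/M^3)^{2j+1}+2(M\theta_k)^{2j+1}\le(M^2\theta_k)^{2j+1}.$$
This is (18) for $k+1$. For $k=d$ we have $\eta=0$, so $F(t_d+\theta_d)=0$. $\square$

### D. Settling time and finite-horizon implementation

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\gamma=2^{53}$. For every design as in Section II-B there is $c$ such that, for all $x\in\mathbb R^n$:

1. $T^*(x)\le T(x)\le\gamma^nT^*(x)+c$;
2. if $N\ge\gamma^nT^*(x)+c$, the finite-horizon implementation started at $x$ is always feasible and has the same closed loop as (2);
3. $T^*(x)-c\le N_\infty(x)\le\gamma^nT^*(x)+c$, for any $m$ and any $\delta\ge0$.

***Proof:*** We first show that every regulated trajectory satisfies
$$|x(k)|\le c\quad\text{for all }k\ge\gamma^nT^*(x(0))+c. \tag{19}$$
This is immediate if $H=\{0\}$. Otherwise, take any sequence of regulated trajectories with $\tau=T^*(x(0))\to\infty$. Let $\hat x$ be a time-optimal trajectory from $x(0)$, continued by zero.

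By Assumption 2, $(x-\hat x)/2$ is an admissible trajectory from the origin. Along a subsequence, the rescalings of $x-\hat x$ therefore converge to a model trajectory $\bar w$ with $\bar w(0)=0$ and input $\bar v\in2\Omega$. On $[1,\infty)$, this is also the limit of the rescalings of $x$.

Suppose that the groups $l>j$ of $\bar w$ vanish from a time $t_0\ge1$ on. For $1\le i\le j$, consider
$$\int_0^{t_0}\frac{(t_0-t)^{i-1}}{(i-1)!}\,\bar v(t)\,dt\ \in\ \frac{2t_0^i}{i!}\,\Omega.$$
For $l\ge j$, its $l$th component is $\bar y_l^{(l-i)}(t_0)$, which is zero when $l>j$. Hence
$$\bar y_j^{(j-i)}(t_0)\in(2t_0)^i\,\Omega_j.$$

If $d_j\ge1$, Lemma 4 allows us to apply Lemma 5, with unit ball $\Omega_j$ and $\theta_0=2t_0$. So group $j$ vanishes from time $2^{52jd_j}t_0$ on. This is trivial if $d_j=0$. Descending from $j=n$ and $t_0=1$, and using $\sum_jjd_j\le n$, we obtain $\bar w(2^{52n})=0$.

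Thus all sizes are $o(\tau)$ at time $2^{52n}\tau$. By Lemma 3 with $j=0$, $E$ falls below a fixed constant after $o(\tau)$ further steps. Since the sequence was arbitrary, $E(\gamma^n\tau)\le c$ for all regulated trajectories with $\tau$ above some threshold. Below that threshold, $x(\tau)=x(\tau)-\hat x(\tau)$ is bounded, and Lemma 3 gives $E\le c$ after a bounded time. This proves (19).

Parts 1 and 3 follow from (19) and Lemma 1. The lower bound in part 3 holds because $T^*$ is bounded on $\mathcal X_f$.

For part 2, apply (19) to the trajectories in case 3 of Lemma 1. At every time $k$, the optimal prediction $x(i|k)$ is bounded by $c$ for all $i\ge\gamma^nT^*(x)+c$. From step $n$ on, the plan is a constrained LQR trajectory. It therefore enters $\mathcal X_f$ within a bounded number of further steps, and then follows the unconstrained LQR.

After enlarging $c$, the infinite-horizon minimizer is thus feasible for the finite-horizon problem, with the same cost. Conversely, every feasible finite-horizon plan extends by the LQR to an infinite plan of equal cost. The two minimizers coincide, and induction on $k$ completes the proof. $\square$

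**Remark 1.** The base $2^{53}$ has not been optimized. The constant $c$ comes from a compactness argument and is not explicit. Theorem 1 therefore gives a growth law for the horizon, not a numerical design rule.

## IV. Examples

The following analytic examples show that the exponential order cannot be lowered. Widely separated weights make the controller remove one mode at a time, and the removal of each mode excites the later ones.

### A. Sequential removal of modes

Let $Z=0$, and let $H=H_1\oplus\dots\oplus H_q$ be an orthogonal sum of invariant subspaces on which $A$ is orthogonal. The model is $\dot y\in\Omega\subset H$, and $\Omega$ does not depend on the weights. Subscripts on $y$ and $v$ now refer to the blocks $H_i$.

Put $\Omega^i=\{v\in\Omega:v_1=\dots=v_{i-1}=0\}$. Suppose that, for each $i$, a vector $g_i\in\Omega^i$ has $i$th block $g_{ii}\ne0$ and is the only maximizer of $\langle g_{ii},v_i\rangle$ over $\Omega^i$.

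**Lemma 6.** Let $\xi=\sum\alpha_ig_i$ and $0\le t<\sum|\alpha_i|$. There are scalars $W_i>0$ with the following property. If $\|y\|_W^2=\sum W_i|y_i|^2$ on $H$, then $T(\tau\xi)\ge t\tau$ and $N_\infty(\tau\xi)\ge t\tau$ for all large integers $\tau$.

***Proof:*** The set $\mathcal K_0$ of model trajectories from $\xi$ is compact for locally uniform convergence. The functionals $I_i=\int_0^\infty|y_i|^2$ are lower semicontinuous. Let $\mathcal K_i$ be the set of minimizers of $I_i$ over $\mathcal K_{i-1}$.

Let $y^\circ$ use the velocities $-\operatorname{sign}(\alpha_i)g_i$ on consecutive intervals of lengths $|\alpha_i|$, and then rest at zero. We claim that $\mathcal K_i$ consists of the trajectories that agree with $y^\circ$ on the first $i$ intervals and have $y_1=\dots=y_i=0$ afterwards.

Assume this for $i-1$. At the start of interval $i$ we have $y_i=\alpha_ig_{ii}$, and all later velocities lie in $\Omega^i$. The component of $y_i$ along its initial direction falls at rate at most $|g_{ii}|$, with equality only for the velocity of $y^\circ$. This proves the claim for $i$. Hence $\mathcal K_q=\{y^\circ\}$, and $y^\circ$ lies in the open set $\mathcal O=\{y:y(t)\ne0\}$.

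We choose the weights backwards, so that all minimizers of $\sum_{l\ge i}W_lI_l$ over $\mathcal K_{i-1}$ lie in $\mathcal O$. Start with $W_q=1$. Given $\Psi=\sum_{l>i}W_lI_l$, a minimizer of $I_i+\eta\Psi$ over $\mathcal K_{i-1}$ satisfies
$$\Psi\le\min_{\mathcal K_i}\Psi<\infty,\qquad I_i\le\min_{\mathcal K_{i-1}}I_i+O(\eta).$$
As $\eta\to0$, these minimizers accumulate only at minimizers of $\Psi$ over $\mathcal K_i$. So $W_i=1/\eta$ works for small $\eta$.

Now take regulated trajectories from $\tau\xi$. Every time is late. By Lemma 4 with $j=1$ and $t_0=0$, and the first claim of Lemma 5, every limit of their rescalings minimizes $\sum W_iI_i$ over $\mathcal K_0$. It lies in $\mathcal O$, so $|x(\lceil\tau t\rceil)|\to\infty$. $\square$

### B. Single-input plants

**Theorem 2.** There is $\beta>1$ such that the following holds for all large $n$. There are a single-input plant of dimension $n$ satisfying Assumption 1, with $\mathcal U=[-1,1]$, and a diagonal $Q>0$ such that, for $\delta=0$ and every $R>0$,
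$$\limsup_{T^*(x)\to\infty}\frac{\min\{T(x),N_\infty(x)\}}{T^*(x)}\ge\beta^n.$$

***Proof:*** *1) The plant.* Let $\Lambda$ be a finite set of odd positive integers containing $1$, and let $\omega/\pi$ be irrational. Consider the oscillators
$$x_l(k+1)=e^{\mathrm il\omega}\big(x_l(k)+u(k)\big),\qquad x_l\in\mathbb C,\quad l\in\Lambda.$$
This real system has distinct eigenvalues and is controllable. By equidistribution, $\Omega$ consists of the Fourier coefficient vectors $(\hat u(l))_{l\in\Lambda}$ of the measurable $2\pi$-periodic real functions with $|u|\le1$.

Let $g_l$ be the vector of the square wave $\operatorname{sign}\sin l\theta$. Its component $l'$ is $\frac{2}{\mathrm i\pi}\frac l{l'}$ if $l\mid l'$, and zero otherwise. This square wave is the only maximizer of $\int u(\theta)\sin l\theta\,d\theta$. So Lemma 6 applies, with $\Lambda$ in increasing order.

Let $\mu_\Lambda$ be the Möbius function [19] of $\Lambda$ under divisibility:
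$$\mu_\Lambda(1)=1,\qquad\sum_{l\in\Lambda,\ l\mid l'}\mu_\Lambda(l)=0\quad(l'\in\Lambda,\ l'>1).$$
Then
$$\xi:=\Big(\frac2{\mathrm i\pi},0,\dots,0\Big)=\sum_{l\in\Lambda}\frac{\mu_\Lambda(l)}l\,g_l. \tag{20}$$
The input $u(k)=-\sin k\omega$ brings $\tau\xi$ into a fixed bounded set at time $\lceil4\tau/\pi\rceil$. Hence $T^*(\tau\xi)\le2\tau$ for large $\tau$. It remains to make a coefficient in (20) exponentially large in $|\Lambda|$.

*2) One amplifying block.* The reciprocals of the primes have a divergent sum. So there is a finite set $\mathcal P$ of odd primes with $\sum_{p\in\mathcal P}\arctan(1/p)>\pi/2$. Let $\mathcal M$ be the set of products of an even number of these primes, with repetitions allowed and $1$ included. Let $\nu(l)$ be the number of prime factors of $l$. For $|z|<1$,
$$f(z):=\sum_{l\in\mathcal M}\frac{z^{\nu(l)}}l=\frac12\prod_{p\in\mathcal P}\Big(1-\frac zp\Big)^{-1}+\frac12\prod_{p\in\mathcal P}\Big(1+\frac zp\Big)^{-1}.$$
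It vanishes at $z=\mathrm it$, where $t\in(0,1)$ solves $\sum_{p\in\mathcal P}\arctan(t/p)=\pi/2$.

Suppose that $|\mu_{\mathcal M}(l)|\le l$ for all $l\in\mathcal M$. Then $\sum\mu_{\mathcal M}(l)z^{\nu(l)}/l$ converges absolutely for $|z|<1$. Since $\mathcal M$ is closed under products and integer quotients, the product of this series with $f$ is $1$. This contradicts the zero of $f$.

Hence some $\kappa\in\mathcal M$ has $|\mu_{\mathcal M}(\kappa)|>\kappa$. Let $\mathcal D$ be the set of its divisors in $\mathcal M$ other than $1$ and $\kappa$. Then
$$b:=1+\sum_{l\in\mathcal D}\mu_{\mathcal M}(l)=-\mu_{\mathcal M}(\kappa),\qquad|b|>\kappa.$$

*3) Blocks in series.* Put
$$\Lambda=\{1\}\cup\mathcal D\cup\kappa\mathcal D\cup\dots\cup\kappa^{r-1}\mathcal D\cup\{\kappa^r\}.$$
Let $s_i$ be the sum of $\mu_\Lambda$ over $1$ and the first $i$ copies of $\mathcal D$. All these elements divide $\kappa^i$. The defining recursion therefore gives $\mu_\Lambda(\kappa^il)=s_i\,\mu_{\mathcal M}(l)$ for $l\in\mathcal D$ and $i<r$. Thus $s_{i+1}=bs_i$, and $\mu_\Lambda(\kappa^r)=-b^r$.

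By (20) and Lemma 6, suitable diagonal weights give a ratio of at least $\frac12(|b|/\kappa)^r$ for large $\tau$. The dimension is $2r|\mathcal D|+4$.

For a given $n$, take the largest possible $r$. Fill the remaining dimensions with modes $x(k+1)=\lambda x(k)+u(k)$, with distinct $\lambda\in(0,1)$ and zero initial states. They stay bounded and do not affect the argument. Any $\beta$ with $1<\beta<(|b|/\kappa)^{1/(2|\mathcal D|)}$ then works. $\square$

### C. Multi-input plants

With $n$ inputs the base can be made explicit. The sign pattern below is that of Wilkinson's example of growth in Gaussian elimination [20].

**Theorem 3.** Let $A=B=K=I_n$ and $\varepsilon\in(0,1)$. There are a symmetric parallelotope $\mathcal U$, a diagonal $Q>0$ and $\delta>0$ such that, for every $R>0$,
$$\limsup_{T^*(x)\to\infty}\frac{\min\{T(x),N_\infty(x)\}}{T^*(x)}\ge2^n-1-\varepsilon.$$

***Proof:*** Let $(\Gamma u)_i=u_i-\eta\sum_{l>i}u_l$ with $0<\eta<1/n$, and take $\mathcal U=\Gamma[-1,1]^n$. Then $\Omega=\mathcal U$.

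The only maximizer of $v_i$ over $\Omega^i$ is $g_i=\Gamma u^i$, where $u^i_i=1$ and $u^i_l=-1$ for $l>i$. The entries with $l<i$ are determined by $(\Gamma u^i)_l=0$, and have modulus at most $n\eta$.

Let $\xi=\Gamma(1,\dots,1)^T=\sum\alpha_ig_i$. Then $T^*(\tau\xi)=\tau$ for integers $\tau$. As $\eta\to0$, the equations for $\alpha$ tend to $\alpha_i-\sum_{l<i}\alpha_l=1$, so $\alpha_i\to2^{i-1}$.

For small $\eta$, apply Lemma 6 with $t=2^n-1-\varepsilon$. Take $0<\delta<\min_iW_i$ and $Q=\operatorname{diag}(W_i)-\delta I$. $\square$

### D. An unstable mode

Without the spectral condition, no factor depending only on $n$ can bound $N_\infty$. Consider
$$x_1(k+1)=ax_1(k)+u(k),\qquad x_2(k+1)=2x_2(k)+u(k),\qquad|u|\le1,$$
with $0<a<1/2$, $Q=I$, $R=1$, $\delta=0$ and $x(0)=(2^p,0)$. Waiting for $x_1$ to decay shows that $T^*\le p/\log_2(1/a)+O(1)$.

A finite cost forces $\sum2^{-k}u(k)=0$. Fix $b\in(2a,1)$. Up to a term independent of $u$, the cost is then
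$$\frac{2^{p+1}a}{1-a^2}\sum_{k\ge0}(a^k-b2^{-k})\,u(k)+J_0(u),$$
where $J_0\ge0$ is the cost of $u$ from the zero state. Over $|u|\le1$, the sum is minimized by $(-1,1,1,\dots)$.

The input with $u(0)=-1+2^{-p}$, $u(1)=\dots=u(p)=1$ and zeros afterwards comes within $O(2^{-p})$ of this minimum, and has $J_0=O(p)$. The optimal input therefore satisfies $2^{p-k}(1-u(k))=O(p)$ for $k\ge1$. So $u(k)\ge1/2$ until time $p-O(\log p)$.

Inside $\mathcal X_f$ the input decays geometrically, so $N_\infty\ge p-O(\log p)$. The asymptotic ratio $N_\infty/T^*$ is thus at least $\log_2(1/a)$, which is unbounded although $n=2$.

## V. Conclusion

For controllable linear plants with spectrum in the closed unit disc, symmetric compact convex input constraints and no state constraints, infinite-horizon finite-time MPC settles in a time proportional to the minimum time. A horizon of the same order implements it exactly. As $T^*\to\infty$, the worst ratio $T/T^*$ over all such plants of dimension $n$ and all weights is $2^{\Theta(n)}$, already for a single input. The same holds for the time the constrained LQR needs to reach its terminal set.

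The best base of the exponential, an explicit additive constant, and the extension to state constraints remain open.
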